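# THE COST OF ROBUSTNESS FOR MEASURES OF LOCATION OF UNIMODAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

We ask how high an asymptotic efficiency relative to $\bar X$ can be guaranteed by a measure of location, in the sense of Bickel and Lehmann, with breakdown point at least $\alpha$. The guarantee is to hold for all unimodal densities with finite variance, symmetric or not. The $\alpha$-trimmed mean loses an amount of order $\alpha$. It is shown that the smallest possible loss is of exact order $\alpha^4$ as $\alpha\to0$. Every measure loses at least $2\alpha^4$, and weakly continuous measures are constructed which lose $O(\alpha^4)$. For strongly unimodal densities no loss is necessary if $\alpha<1/e$, and some loss is necessary if $\alpha>1/e$.

*Key words and phrases.* Measures of location, breakdown point, guaranteed efficiency, unimodality, trimmed means.

## 1. The problem and the results

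Bickel and Lehmann (1975), referred to below as BL, proposed that measures of location of an asymmetric population be compared by how accurately they can be estimated. They looked for a robust measure whose estimator is never much less efficient than $\bar X$. After examining three classes they recommended the trimmed expectations
$$E_\alpha(F)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q(t)\,dt,\qquad Q=F^{-1},$$
whose efficiency is at least $(1-2\alpha)^2$.

They also asked what is gained by assuming unimodality. They obtained the lower bound $1/24$ for the median and, under strong unimodality, $.021$ for the pseudomedian. Unimodality does little for the trimmed mean, whose efficiency at the uniform distribution is $1/(1+4\alpha)$. Bickel (1965) showed that this is its worst value over symmetric unimodal distributions.

Other efficiency results need symmetry or a reference model. The bound of Chernoff and Savage (1958) applies to the normal scores estimator of a center of symmetry. Collins (1986) and Fraiman, Yohai and Zamar (2001) allow asymmetry within a contamination neighborhood. Gervini and Yohai (2002) combine a high breakdown point with full efficiency at the normal model. We know of no earlier measure with breakdown point $\alpha$ whose loss over all unimodal densities has been shown to be $o(\alpha)$, and of no result showing that some loss is unavoidable.

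A *measure of location* is a real functional $\mu$, defined for all distributions on the line, such that

(i) $\mu(X)\le\mu(Y)$ if $Y$ is stochastically larger than $X$;

(ii) $\mu(aX+b)=a\mu(X)+b$ for $a>0$;

(iii) $\mu(-X)=-\mu(X)$.

It is *robust* if it is weakly continuous at every $F$. It has *breakdown point at least* $\alpha$ if $\mu((1-\varepsilon)F+\varepsilon G)$ is bounded in $G$ for every $F$ and every $\varepsilon<\alpha$.

Let $\mathcal C$ be the class of continuous distributions whose support is an interval and whose variance $\sigma^2$ is finite. Let $\mathcal U\subset\mathcal C$ consist of those with a unimodal density. Write $\hat F_n$ for the empirical distribution. If $n^{1/2}[\mu(\hat F_n)-\mu(F)]$ tends in law to $\xi$, the *efficiency* of $\mu$ at $F$ is $\sigma^2/E\xi^2$.

We say that $\mu$ *guarantees* $\rho$ on a class if, throughout the class, $\xi$ is centered normal (possibly degenerate) with $E\xi^2\le\sigma^2/\rho$. Let $\rho(\alpha)$ be the supremum of the values guaranteed on $\mathcal U$ by robust measures with breakdown point at least $\alpha$.

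**THEOREM 1.** *Let $0<\alpha\le\frac12$, and let $\mu$ be a measure of location with breakdown point at least $\alpha$. Suppose that $T_n$ are any estimators such that, for each $F\in\mathcal U$, $n^{1/2}[T_n-\mu(F)]$ has a centered normal limit with variance at most $\sigma^2(F)/\rho$. Then $\rho\le1-2\alpha^4$.*

**THEOREM 2.** (a) $\displaystyle\limsup_{\alpha\to0}\,[1-\rho(\alpha)]/\alpha^4\le2e^6$.

(b) *For each $\eta>0$ there are $C$ and $\alpha_0>0$ with the following property. If $0<\alpha\le\alpha_0$, some robust measure with breakdown point at least $\alpha$ guarantees $1-C\alpha^4$ on $\mathcal U$ and has efficiency at least $1-\eta$ at every $F\in\mathcal C$. (Outside $\mathcal U$ the limit law is not asserted to be normal.)*

Thus $1-\rho(\alpha)$ is of exact order $\alpha^4$. By part (b), this order can be attained while keeping a high efficiency when unimodality fails. Theorem 1 is proved in Section 2 and Theorem 2 in Sections 3–5. Section 6 treats strong unimodality.

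## 2. A bound for all measures of location

If $\mu$ has breakdown point at least $\alpha$, then
$$P(X>x)<\alpha\quad\text{implies}\quad\mu(X)\le x.\tag{2.1}$$
Indeed, put $Y=(X-x)_+$. All positive multiples of $Y$ are $\varepsilon$-contaminations of the point mass at $0$, with the same $\varepsilon<\alpha$. Hence $a\mu(Y)$ is bounded in $a>0$, so $\mu(Y)=0$, and (i) gives (2.1).

The next lemma is an integrated form of the almost everywhere information bound of Le Cam (1953) and Bahadur (1964). The proof follows Bahadur's argument.

**LEMMA 1.** *Let $h$ be bounded, and bounded away from zero, on a compact interval. For $\lambda_0\le\lambda\le\lambda_1$ let $F_\lambda$ have density proportional to $h(x)e^{\lambda x}$ on this interval, and variance $\sigma_\lambda^2$. Let $\mu$ be a measure of location and put $m(\lambda)=\mu(F_\lambda)$. Suppose that under each $F_\lambda$, $n^{1/2}[T_n-m(\lambda)]$ has a centered normal limit with variance at most $\sigma_\lambda^2/\rho$. Then*
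$$\rho^{1/2}[m(\lambda_1)-m(\lambda_0)]\le\int x\,dF_{\lambda_1}-\int x\,dF_{\lambda_0}.\tag{2.2}$$

PROOF. The distribution functions are uniformly Lipschitz in $\lambda$ and the densities are bounded below. So the quantile functions are uniformly Lipschitz in $\lambda$. By (i) and (ii), $m$ is Lipschitz.

The functions
$$u_n(\lambda)=\big[P_\lambda\{T_n\le m(\lambda)-n^{-1/2}\}-\tfrac12\big]_+,$$
set equal to zero outside $[\lambda_0,\lambda_1]$, tend to zero pointwise and hence in $L_1$. Fix $a>0$ and write $\lambda^{(n)}=\lambda+an^{-1/2}$. Along a subsequence, $u_n(\lambda^{(n)})\to0$ for almost all $\lambda$. Take such an interior $\lambda$ at which $m$ is differentiable, and keep to this subsequence.

The events $B_n=\{T_n>m(\lambda^{(n)})-n^{-1/2}\}$ satisfy $\liminf P_{\lambda^{(n)}}(B_n)\ge\frac12$. The family is locally asymptotically normal with information $\sigma_\lambda^2$, so the Neyman–Pearson lemma gives $\liminf P_\lambda(B_n)\ge\Phi(-a\sigma_\lambda)$. If $am'(\lambda)>1$, the hypothesis gives
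$$\limsup P_\lambda(B_n)\le\Phi\big(-\rho^{1/2}[am'(\lambda)-1]/\sigma_\lambda\big).$$
In all cases, therefore, $\rho^{1/2}[am'(\lambda)-1]\le a\sigma_\lambda^2$. Letting $a\to\infty$ through the integers yields $\rho^{1/2}m'(\lambda)\le\sigma_\lambda^2$ almost everywhere. Since $\sigma_\lambda^2$ is the derivative of the mean, (2.2) follows. □

PROOF OF THEOREM 1. For $0<\tau<\alpha^2$ let $h=\alpha^2/\tau$ on $[-\tau,0)$ and $h=1$ on $[0,1]$. Put $\Lambda=(1-\alpha)/\alpha^3$. For $-\Lambda\le\lambda\le0$ the density of $F_\lambda$ is nonincreasing on its support, so $F_\lambda\in\mathcal U$.

Under $F_{-\Lambda}$ we have $P(X>0)<\Lambda^{-1}/(\alpha^2+\Lambda^{-1})=\alpha$. Hence $m(-\Lambda)\le0$ by (2.1). The distribution $F_0$ is stochastically larger than the uniform distribution on $[-\alpha^2,1]$, whose location must be its center. Hence $m(0)\ge(1-\alpha^2)/2$.

As $\tau\to0$, the mean of $F_0$ tends to $1/[2(1+\alpha^2)]$, and that of $F_{-\Lambda}$ tends to
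$$\frac{1-(1+\Lambda)e^{-\Lambda}}{\Lambda^2[\alpha^2+(1-e^{-\Lambda})/\Lambda]}\ \ge\ \frac{\alpha^4}{1-\alpha}\,[1-(1+\Lambda)e^{-\Lambda}]\ \ge\ \alpha^4 .$$
The last step uses $(1+\Lambda)e^{-\Lambda}\le2/\Lambda\le\alpha$. Lemma 1 now gives
$$\rho^{1/2}\,\frac{1-\alpha^2}2\le\frac1{2(1+\alpha^2)}-\alpha^4 .$$
Thus $\rho\le(1-2\alpha^4)^2/(1-\alpha^4)^2\le1-2\alpha^4$. □

## 3. A class of measures of location

The distributions just used have a spike at one end of their support. This suggests staying very close to the expectation unless such a spike is present.

Fix constants $0<\beta<\alpha<\alpha'<\gamma\le\frac14$ and $0<q_0<\frac14$, and a nondecreasing, continuously differentiable function $g$ on $[0,1]$. For a given $p$ write
$$q=1-p,\qquad\delta=p-g(p),\qquad j=g'(p),\qquad\Gamma=q+\tfrac12\delta-jq .$$
We require that
$$g(p)=\beta\quad\text{for }p\le\alpha',\tag{3.1}$$
$$0\le\delta\le[\min(q,\gamma)-\beta]_+\quad\text{for }p\ge\alpha',\tag{3.2}$$
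$$\Gamma\ge0\ \text{ and }\ q(j^2p-g)\le2g\,[(1-\delta)\Gamma/3]^{1/2}\quad\text{for }\alpha'\le p\le1-q_0 .\tag{3.3}$$
Section 5C shows that for small $\alpha$ this is possible with $\beta=\alpha^5$ and $q_0$ of order $\alpha^2$. Put
$$A_0=\frac1{1-2\beta},\qquad A_1=\frac{A_0}{1-q_0^2/(1-q_0)^2},\qquad A_2=A_1+\beta .$$

Let $S=1-F$. For $A_1\le A\le A_2$ define
$$D_F(x)=\int_x^\infty\Big\{\big[\min\{S(u),g(S(x))\}-\beta\big]_++\beta\,[S(u)-\alpha]_+\Big\}\,du,\tag{3.4}$$
$$L_F(x)=x+AD_F(x),\qquad U_A(F)=\inf_xL_F(x),\qquad V_A(X)=-U_A(-X).$$

With $\beta=0$ and $g(p)=p$, $U_A$ would be the formula of Rockafellar and Uryasev (2000) for an upper tail mean, which tends to the expectation as $A\downarrow1$. The effect of $g$ is to move the mass $\delta$ lying just above $x$ down to $x$. The last term of (3.4) serves to break ties.

Write $M=E_\beta$ and $Z=E_\gamma$. Let $\mu_A$ be the point of the interval
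$$[\min(Z,V_A),\ \max(Z,U_A)]$$
nearest to $M$. Our measure is
$$\mu=\frac1\beta\int_{A_1}^{A_2}\mu_A\,dA .\tag{3.5}$$
The averaging will make the estimator asymptotically normal at every $F\in\mathcal U$.

## 4. Robustness

**LEMMA 2.** *The functional (3.5) is a robust measure of location with breakdown point at least $\alpha$. If $F_n\to F$ weakly, then for large $n$ the minimizers of $L_{F_n}$ lie in a compact interval not depending on $n$ or $A$. For fixed $A$, all their limit points minimize $L_F$.*

PROOF. On $\{S\ge1-\beta\}$ we have $g(S(x))=S(x)$, and $L_F$ is strictly decreasing because $A(1-2\beta)>1$. On $\{S\le\alpha'\}$ only the last term of (3.4) remains, and $L_F$ is strictly increasing because $A\beta<1$. By tightness, the minimization for $F$ and the $F_n$ can thus be confined to one compact interval. The integrands in (3.4) also vanish beyond a fixed point.

If $x_n\to x$, then $\liminf S_n(x_n)\ge S(x)$. Fatou's lemma gives
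$$\liminf L_{F_n}(x_n)\ge L_F(x).$$
In particular, taking $F_n=F$ shows that the infimum is attained. At continuity points of $F$ we have $L_{F_n}(x)\to L_F(x)$, and $L_F$ is right continuous. Hence $\limsup U_A(F_n)\le U_A(F)$. These two inequalities prove that $U_A$ is weakly continuous, and also the assertion about limit points.

Since $g$ is nondecreasing, $L_F(x)$ is nondecreasing in $S$ for each $x$. So $U_A$ and $V_A$ satisfy (i), and a change of variables gives (ii). The trimmed expectations are robust measures of location (BL, Sections 3 and 4). Now $\mu_A$ is a continuous, nondecreasing and equivariant function of $(M,Z,U_A,V_A)$, and reflection interchanges the endpoints of its defining interval. Hence $\mu_A$ is a robust measure of location.

At $x=Q(1-\alpha)$ we have $D_F(x)=0$. Therefore $\mu_A\le\max(Z,U_A)\le Q(1-\alpha)$, and reflection gives the corresponding lower bound. These bounds give the breakdown point. They also show, by bounded convergence, that the average (3.5) is weakly continuous. □

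## 5. Estimation

The efficiency of (3.5) is described by the following result, proved in 5A and 5B.

**THEOREM 3.** *Assume (3.1)–(3.3).*

(a) *The measure (3.5) guarantees $[A_2(1+\beta)]^{-2}$ on $\mathcal U$.*

(b) *Suppose also that $j\le K(g/p)^{1/2}$ for all $p\ge\alpha'$, where $K\ge1$. Then the efficiency at each $F\in\mathcal C$ is at least $\min\{[A_2(K+\beta)]^{-2},(1-2\gamma)^2\}$.*

### 5A. The limit law

Fix $F\in\mathcal C$. By the proof of Lemma 2, any minimizer $x$ of $L_F$ has $\alpha'\le S(x)\le1-\beta$, and hence $D_F(x)>0$. So $U_A(F)$ is strictly increasing in $A$. It is also concave in $A$. At a point of differentiability, every minimizer has $D_F(x)=dU_A/dA$, and $x=U_A-AD_F(x)$ is therefore unique.

It follows that, for all but countably many $A$, the minimizers defining $U_A$ and $V_A$ are unique, and neither $U_A(F)$ nor $V_A(F)$ equals $M(F)$ or $Z(F)$. Call these values of $A$ *regular*.

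By Donsker's theorem and an almost sure representation, we may assume that $\Delta_n=n^{1/2}(\hat S_n-S)$ converges uniformly to a process $\Delta$. This process is continuous, centered and Gaussian, with the covariance function of $u\mapsto1\{X>u\}$.

Take a regular $A$, with minimizer $x$. Put $p=S(x)$ and
$$\zeta=q+\delta=1-g(p),\qquad\ell=Q(\zeta)-x .$$
For any sequence $x_n\to x$, the quantity $n^{1/2}[L_{\hat F_n}(x_n)-L_F(x_n)]$ tends to
$$\omega_A=A\Big\{j\ell\,\Delta(x)+\int_{x+\ell}^{Q(1-\beta)}\Delta(u)\,du+\beta\int_x^{Q(1-\alpha)}\Delta(u)\,du\Big\}.\tag{5.1}$$
To see this, write the first term of the integrand in (3.4) as $\min\{S(u),g(S(x))\}-\min\{S(u),\beta\}$. The difference quotients of the integrand converge except where $S(u)$ is $g(p)$, $\beta$ or $\alpha$, that is, except at three points at most. They are bounded by a multiple of $\sup|\Delta_n|$ and vanish beyond a fixed point. Dominated convergence gives (5.1).

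If $\hat x_n$ minimizes $L_{\hat F_n}$, then $\hat x_n\to x$ by Lemma 2, and
$$L_{\hat F_n}(\hat x_n)-L_F(\hat x_n)\le U_A(\hat F_n)-U_A(F)\le L_{\hat F_n}(x)-L_F(x).$$
Thus $n^{1/2}[U_A(\hat F_n)-U_A(F)]\to\omega_A$. This is the usual argument for optimal values; compare Shapiro (1991).

Now put
$$\Psi=j\ell\,1\{X>x\}+(X-x-\ell)_+ .$$
The sum of the first two terms in the braces of (5.1) has the variance of a Winsorized version of $\Psi$. The last integral has the variance of a Winsorized version of $X$. Winsorizing does not increase variance, so
$$\operatorname{sd}(\omega_A)\le A[\operatorname{sd}(\Psi)+\beta\sigma].\tag{5.2}$$
The same argument applied to $-X$ handles $V_A$.

The trimmed expectations are simpler. Let $\phi(s)$ be $(s-\gamma)/(1-2\gamma)$ cut off at $0$ and $1$. Then
$$n^{1/2}[Z(\hat F_n)-Z(F)]=n^{1/2}\!\int[\phi(\hat S_n)-\phi(S)]\,du\ \to\ \xi_Z=\frac1{1-2\gamma}\int_{Q(\gamma)}^{Q(1-\gamma)}\Delta\,du,$$
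and $\operatorname{sd}(\xi_Z)\le\sigma/(1-2\gamma)$. Likewise $M$ has a limit $\xi_M$ with $\operatorname{sd}(\xi_M)\le A_0\sigma$.

For regular $A$, the functional $\mu_A$ coincides in a weak neighborhood of $F$ with one of
$$M,\quad Z,\quad U_A,\quad V_A,\quad\min(M,Z),\quad\max(M,Z).\tag{5.3}$$
The last two are needed only if $M(F)=Z(F)$. Hence $n^{1/2}[\mu_A(\hat F_n)-\mu_A(F)]$ has a limit $\xi_A$. By Lemma 2 these quantities are eventually bounded by a multiple of $\sup|\Delta_n|$, uniformly in $A$. Therefore
$$n^{1/2}[\mu(\hat F_n)-\mu(F)]\to\xi=\frac1\beta\int_{A_1}^{A_2}\xi_A\,dA,\qquad E\xi^2\le\sup_{A\text{ regular}}E\xi_A^2 .\tag{5.4}$$

### 5B. Bounds for the variance

If $\ell=0$, then $\operatorname{Var}\Psi\le\sigma^2$. Otherwise choose origin and unit so that $x=0$ and $\ell=1$. Put $W=\min(X_+,1)$, $R=(X-1)_+$ and $N=ER$. Then
$$\operatorname{Var}\Psi=j^2pq+2jqN+\operatorname{Var}R,\tag{5.5}$$
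$$\sigma^2\ge\operatorname{Var}X_+=\operatorname{Var}W+2(1-EW)N+\operatorname{Var}R .\tag{5.6}$$

PROOF OF THEOREM 3(b). Since $(EW)^2\le pEW^2$, we have $\operatorname{Var}W\ge qEW^2\ge qg$. Also $1-EW\ge q$. The hypothesis gives $j^2p\le K^2g$ and $j\le K^2$, so a termwise comparison shows that $\operatorname{Var}\Psi\le K^2\sigma^2$.

By (5.2), this settles the cases $U_A$ and $V_A$ of (5.3). For the last two cases, the symmetry of $(\xi_M,\xi_Z)$ about the origin gives
$$E\min(\xi_M,\xi_Z)^2=E\max(\xi_M,\xi_Z)^2=\tfrac12(E\xi_M^2+E\xi_Z^2).$$
The result follows from (5.4). □

For part (a) we need to know the shape of a unimodal distribution at which $U_A$ falls below $M$.

**LEMMA 3.** *Let $F\in\mathcal U$, let $x$ minimize $L_F$, and suppose that $U_A(F)<M(F)$. Put $y(t)=Q(t)-x$. Then $\delta>0$, and there is $c'\ge c=\ell/\delta$ such that*
$$y(t)\le c(t-q)\ \text{ on }[q,\zeta],\qquad y(t)\ge\ell+c'(t-\zeta)\ \text{ on }[q,1).\tag{5.7}$$
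*Moreover $q>q_0$ and $Z(F)<U_A(F)$.*

PROOF. The first term of (3.4) integrates to $\int_\zeta^{1-\beta}y$, and the integral of the second is positive. Hence
$$U_A-x>A\int_\zeta^{1-\beta}y .\tag{5.8}$$
Since $M-x=A_0\int_\beta^{1-\beta}y$, the hypothesis gives
$$0\le(A/A_0-1)\int_\zeta^{1-\beta}y<\int_\beta^\zeta y .\tag{5.9}$$
As $y\le0$ on $[\beta,q]$, it follows that $\delta>0$.

By unimodality there is $t_0\in[0,1]$ such that $Q$ is concave to the left of $t_0$ and convex to the right. Let $Q'$ be the right derivative and put $c'=Q'(\zeta)$. If $q\ge t_0$, then (5.7) and $c'\ge c$ follow from convexity.

Suppose instead that $q<t_0$. Concavity and $\delta\le q-\beta$ give $\int_\beta^qy\le-Q'(q)\delta^2/2$. By (5.9) there is therefore $t_1\in(q,\zeta)$ with $y(t_1)>Q'(q)(t_1-q)$. This forces $t_0<t_1$ and $Q'>Q'(q)$ on $[t_1,1)$, so that $c>Q'(q)$. Thus $y(t)\le c(t-q)$ on $[q,t_0]$ by concavity, and then on $[t_0,\zeta]$ by convexity. Also $Q'\le c'$ on $[q,\zeta]$ and $Q'\ge c'$ on $[\zeta,1)$. This proves $c'\ge c$ and (5.7). In both cases $y$ is convex on $[\zeta,1)$.

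Substituting (5.7) in (5.9), and using $c'\ge c$, we obtain
$$(A/A_0-1)[(p-\beta)^2-\delta^2]<\delta^2 .$$
If $q\le q_0$, then $\delta/(p-\beta)\le(q-\beta)/(p-\beta)\le q_0/(1-q_0)$, and the last display contradicts $A\ge A_1$. Hence $q>q_0$.

Finally let $\tilde y$ equal $0$ on $(0,q]$, $c(t-q)$ on $[q,\zeta]$, and $y$ on $[\zeta,1)$. Then $\tilde y\ge y$. Being convex, $\tilde y$ is a nonnegative mixture of the functions $(t-s)_+$ with $s\ge q$. In view of (5.8), the inequality $Z<U_A$ will follow if, for all $s\ge q$,
$$A_0\int_\zeta^{1-\beta}(t-s)_+\,dt\ge\frac1{1-2\gamma}\int_\gamma^{1-\gamma}(t-s)_+\,dt .\tag{5.10}$$
For $s\ge1-\gamma$ the right side vanishes. Otherwise, by (3.2), the left side is at least
$$\tfrac12A_0\big[(1-\beta-s)^2-(\min(s,\gamma)-\beta)^2\big].$$
For $s\le\gamma$ this equals $\frac12-s$, which is the right side of (5.10). For $\gamma<s<1-\gamma$ it equals
$$\tfrac12(1-\gamma-s)\Big[1-\frac{s-\gamma}{1-2\beta}\Big],$$
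while the right side of (5.10) is the same expression with $1-2\gamma$ in place of $1-2\beta$, and so is smaller. □

PROOF OF THEOREM 3(a). Let $F\in\mathcal U$ and let $A$ be regular. If $V_A<M<U_A$ at $F$, then $\xi_A=\xi_M$. Otherwise we may assume, after a reflection, that $U_A<M$. Lemma 3 then gives $Z<U_A<M$, so that $\xi_A=\omega_A$.

In this case normalize as in (5.5), and put $m_i=\int_q^\zeta y^i$ for $i=1,2$. From (5.7) and $y\ge0$ on $[q,\zeta]$,
$$m_1\le\delta/2,\qquad m_2\ge1/(3c'),\qquad N\ge c'g^2/2 .$$
Since $m_1^2\le\delta m_2$ and $g+\delta+q=1$,
$$\operatorname{Var}W=g+m_2-(g+m_1)^2\ge gq+(1-\delta)m_2,\qquad1-EW\ge q+\delta/2 .$$
Condition (3.3) applies because $q>q_0$. Subtracting (5.6) from (5.5) gives
$$\begin{aligned}\operatorname{Var}\Psi-\sigma^2&\le q(j^2p-g)-\frac{1-\delta}{3c'}-c'g^2\Gamma\\&\le q(j^2p-g)-2g\,[(1-\delta)\Gamma/3]^{1/2}\ \le\ 0 .\end{aligned}$$

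Thus for every regular $A$, $\xi_A$ is a linear functional of $\Delta$ with standard deviation at most $A_2(1+\beta)\sigma$. The average $\xi$ in (5.4) is therefore centered normal and obeys the same bound. □

### 5C. The choice of $g$

Fix $\gamma\in(0,\frac14]$, $\theta\in(0,1)$, and a Lipschitz function $k>\frac32$ on $[0,1]$ with $k(1)\ge5$. None of these will depend on $\alpha$. Put
$$\beta=\alpha^5,\qquad\alpha'=\alpha+\alpha^2,\qquad\alpha''=\alpha+2\alpha^2,$$
$$b=\frac{\alpha''}{(1-\alpha'')^{1/2}}\exp\int_0^1k(r)\,dr,\qquad q_0=b^2/\theta^2 .$$
For $0<g\le p<1$ write
$$r=(g/p)^{1/2},\quad w=1-r^2=\delta/p,\quad z=\tfrac12(1+q),\quad H=k(r)w+2r,$$
and define
$$J(p,g)=r^2+\frac{2zrw}{qH}.$$
Since $H\ge2r$, we have $J\le1+\delta/(2q)$.

Let $\chi$ rise linearly from $0$ at $\alpha'$ to $1$ at $\alpha''$, and equal $1$ thereafter. Define $g=\beta$ on $[0,\alpha']$, and on $[\alpha',1-q_0]$ let $g$ solve
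$$g'=\chi(p)J(p,g).\tag{5.11}$$

**LEMMA 4.** *For all sufficiently small $\alpha$, this defines a function which extends to $[0,1]$ so as to meet the requirements of Section 3, with $j\le1+2\theta$ on $[1-q_0,1]$.*

PROOF. The bound on $J$ shows that $\Gamma\ge0$. The function $B=\delta/q^{1/2}$ satisfies $dB/dp=\Gamma/q^{3/2}$ and so is nondecreasing. Hence the solution stays in $\beta\le g<p$ and exists on the whole interval.

When $j=J$, direct calculation gives
$$\Gamma=\frac{zkw^2}H,\qquad\frac{dr}{dp}=\frac{zw}{pqH},\qquad\frac{d\log B}{dp}=k(r)\frac{dr}{dp}.$$
Integrating from $\alpha''$ shows that $B\le b$. Therefore
$$\delta\le bq^{1/2}\le\min(b,\theta q)\qquad\text{for }\alpha'\le p\le1-q_0 .\tag{5.12}$$
For small $\alpha$ this implies (3.2) on this interval.

For $q<q_0$, continue $\delta$ linearly to the value $0$ at $q=2\beta$, and let it vanish for smaller $q$. For small $\alpha$ the slope of the linear piece, as a function of $q$, is less than $\min(1,2\theta)$. The two corners can therefore be smoothed, by an arbitrarily small change on $q<q_0$, so that (3.2) and $0\le j\le1+2\theta$ hold.

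It remains to check the second inequality of (3.3). Its left side increases and its right side decreases with $j$, so we may take $j=J$. On division by $pr^2w$ it becomes
$$1-\frac{2zkw}H+\frac{4w+p\delta/q}{H^2}\le2\Big[\frac{(1-\delta)zk}{3H}\Big]^{1/2}.\tag{5.13}$$
Suppose this failed, at some $p$, for a sequence of values $\alpha\to0$. Pass to a subsequence along which $p$ and $r$ converge. By (5.12), $pw=\delta\to0$ and $\delta/q\le1$. So either $w\to0$ or $p\to0$.

If $w\to0$, then $H\to2$. The upper limit of the left side of (5.13) is at most $5/4$, while the limit of the right side is at least $2(5/12)^{1/2}>5/4$.

If $p\to0$, then $z\to1$. In terms of the limiting values of $w$, $k$ and $H$, the left side tends to
$$1-w(2kH-4)/H^2,\tag{5.14}$$
and the limit of the right side exceeds $(2/H)^{1/2}$. Note that $H\ge\frac32(w+r)\ge\frac32$, so $2kH>4$. If $H\le2$, then (5.14) is at most $1\le(2/H)^{1/2}$. If $H>2$, then $2kH-4\ge(k-1)H$ and $H-2\le(k-1)w$, so (5.14) is at most $2/H\le(2/H)^{1/2}$.

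In each case the limiting inequality is strict, which is a contradiction. □

PROOF OF THEOREM 2. With the above choices $A_2(1+\beta)=1+(1+o(1))q_0^2$. By Lemma 2 and Theorem 3(a), the measure (3.5) is robust, has breakdown point at least $\alpha$, and guarantees on $\mathcal U$ the efficiency
$$1-(2+o(1))\,\theta^{-4}\exp\Big(4\int_0^1k\Big)\,\alpha^4 .$$
We may take $\theta$ arbitrarily near $1$ and $\int k$ arbitrarily near $\frac32$. This proves (a).

For (b) take $k=5+2/\max(w,\theta)$, and let $p\ge\alpha'$. Where $w\ge\theta$ we have $p=\delta/w\to0$ uniformly as $\alpha\to0$, and $H\ge2+2r$. There
$$j/r\le r+(z/q)(1-r)\le z/q\to1 .$$
Where $w<\theta$ we have $j\le1+2\theta$ and $r^2>1-\theta$. Hence for small $\alpha$, Theorem 3(b) applies with $K=(1+2\theta)(1-\theta)^{-1/2}$. Choosing $\theta$ and $\gamma$ small in terms of $\eta$ completes the proof. □

## 6. Strongly unimodal distributions

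A density is strongly unimodal if it is log-concave. This excludes the spikes of Section 2, and the answer changes. We use two known facts about a log-concave density $f$:
$$Q(1/e)\le EX\le Q(1-1/e),\qquad\sup f\le1/\sigma .\tag{6.1}$$
The first goes back to Grünbaum (1960). For both, see Lovász and Vempala (2007, Lemmas 5.4 and 5.5).

**THEOREM 4.** *If $0<\alpha<1/e$, some robust measure with breakdown point at least $\alpha$ guarantees efficiency $1$ on the log-concave densities. If $1/e<\alpha\le\frac12$, the efficiencies which such measures can guarantee are bounded away from $1$.*

PROOF. Let $\alpha<1/e$. Put
$$m=E_{1/4},\qquad s=\int_{1/2}^{3/4}Q-\int_{1/4}^{1/2}Q,\qquad t^*=\min(t,1-t).$$
Let $\tilde Q(t)=Q(t)$ if $t^*\ge200^{-2}$. Otherwise let $\tilde Q(t)$ be the point nearest to $Q(t)$ in the interval with endpoints $m\pm50s/\sqrt{t^*}$. Define $M^*=\int_0^1\tilde Q$.

This functional satisfies (ii) and (iii), and it is weakly continuous by dominated convergence. To check (i), let $Q$ increase by a function $d\ge0$, and put $I=\int_{1/4}^{3/4}d$. The central part of $\int\tilde Q$ increases by at least $I$. Since $m$ does not decrease and $s$ changes by at most $I$, the tail part decreases by at most $100I\int_0^{200^{-2}}t^{-1/2}dt=I$. Thus (i) holds.

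Let $\mu$ be the point nearest to $M^*$ in the interval whose endpoints are the averages of $Q$ over $(\alpha,1/e)$ and over $(1-1/e,1-\alpha)$. This is a robust measure with breakdown point at least $\alpha$.

For any distribution with finite variance, Chebyshev's inequality gives $|Q(t)-m|\le3\sigma/\sqrt{t^*}$. So $M^*$ is the expectation whenever $3\sigma\le50s$. For a log-concave density, (6.1) gives $Q'\ge\sigma$ and hence $3\sigma\le48s$. It also places the expectation strictly between the two averages. By consistency, $\hat F_n$ satisfies $3\sigma\le50s$, and has its mean between the two averages, with probability tending to one. Hence $\mu(F)=EX$ and $P\{\mu(\hat F_n)=\bar X\}\to1$.

Now let $1/e<\varepsilon<\alpha$, and apply Lemma 1 with $h=1$ on $[0,1]$ and $-\Lambda\le\lambda\le0$. Let $a$ be the $(1-\varepsilon)$-quantile and $a'$ the mean of $F_{-\Lambda}$. As $\Lambda\to\infty$, $\Lambda a\to\log(1/\varepsilon)<1$ and $\Lambda a'\to1$. Fix $\Lambda$ with $a<a'$. By (2.1), $\mu(F_{-\Lambda})\le a$, while $\mu(F_0)=\frac12$. Therefore $\rho^{1/2}\le(\frac12-a')/(\frac12-a)<1$. □

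## 7. Conclusion

Over unimodal densities with finite variance, a small breakdown point $\alpha$ costs an efficiency loss of exact order $\alpha^4$.

The weighted quantile averages of BL cannot attain this order. Such an average with breakdown point at least $\alpha$ gives no weight outside $[\alpha,1-\alpha]$. At the standard normal distribution its influence function $\psi$ is then constant on each $\alpha$-tail and satisfies $EX\psi(X)=1$. Its asymptotic variance is therefore
$$1+E[\psi(X)-X]^2\ge1+2\alpha\operatorname{Var}\big(X\mid X>\Phi^{-1}(1-\alpha)\big)=1+\frac{(1+o(1))\,\alpha}{\log(1/\alpha)} .$$

We have not determined the best constant. The limit points of $[1-\rho(\alpha)]/\alpha^4$ as $\alpha\to0$ are shown only to lie between $2$ and $2e^6$. Theorem 2 concerns sufficiently small $\alpha$ and gives no numerical guarantee at a specified value such as $.05$.
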